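# Excess Risk of Jointly and Independently Optimized Threshold Labelings of Ordinal Regression Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold method for $K$-class ordinal regression predicts a label by cutting a learned real-valued score at $K-1$ thresholds. Dynamic programming (DP) finds the thresholds that jointly minimize the training error. The independent optimization (IO) algorithm of Yamasaki and Tanaka (2024) treats each threshold separately, and is exact when its outputs come out in ascending order. In this study, we ask how much test error it loses under the zero-one loss, for which that order is not guaranteed. For a smooth class of ordinal distributions, we answer this up to constant factors for all sample sizes $n\gtrsim K^3\log K$. The outputs start to be ordered only at $n\asymp K^6\log K$. The excess risk of the DP algorithm is $\min\{Kn^{-2/3},K^{-1}n^{-1/3}\}$, so the usual cube-root accuracy of its thresholds changes to a sixth-root accuracy when classes are numerous. The excess risk of the IO algorithm is the same quantity plus $K^2/n$. The two algorithms therefore have the same rate exactly when $n\gtrsim K^{9/2}$, well beyond the range in which the order holds.

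## 1 Introduction

*Ordinal regression* (*OR*) concerns the prediction of labels that carry an order, such as ratings or ages. The number $K$ of labels can be large, because they often come from a fine discretization of a continuous quantity.

*Threshold methods* learn a *one-dimensional transformation* (*1DT*) of the explanatory variable and divide its range by $K-1$ thresholds. Yamasaki (2022) advocated the *optimal threshold labeling*, whose thresholds minimize the empirical task risk. It can be computed by the *DP algorithm* of Lin and Li (2006).

Yamasaki and Tanaka (2024) introduced the parallelizable *IO algorithm*. They proved that it returns an optimal threshold labeling if its outputs satisfy the *order condition*, and that a convex task loss guarantees this condition. The zero-one loss is not convex. Since unordered thresholds still define a classifier, one can ask how often the condition fails and what its failure costs on test data.

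We answer both questions for distributions whose label noise is a constant fraction of the label range. Table 1 summarizes the results. In its third row, the root-mean-square error of the DP thresholds, as a fraction of the range, has order $n^{-1/6}$ regardless of $K$. An individual IO threshold has the larger error $Kn^{-1/3}$. The labeling implicitly sorts these thresholds, however, and sorting restores $n^{-1/6}$.

**Table 1.** Orders of the expected excess risk. The second column refers to large $K$.

| Sample size | Order condition | DP | IO |
|---|---|---|---|
| $n\gg K^6\log K$ | holds | $Kn^{-2/3}$ | $Kn^{-2/3}$ |
| $K^6\le n\ll K^6\log K$ | fails | $Kn^{-2/3}$ | $Kn^{-2/3}$ |
| $K^{9/2}\le n\le K^6$ | fails | $K^{-1}n^{-1/3}$ | $K^{-1}n^{-1/3}$ |
| $K^3\log K\lesssim n\le K^{9/2}$ | fails | $K^{-1}n^{-1/3}$ | $K^2/n$ |

For fixed $K$, cube-root accuracy is classical (Chernoff, 1964; Kim and Pollard, 1990). For growing $K$, the best earlier bound that we know comes from localized empirical process theory (Massart and Nédélec, 2006). Evaluated in our model, it gives $\min\{Kn^{-2/3},n^{-1/2}\}$ for the DP algorithm, up to logarithms. We improve this by the factor $K/n^{1/6}$ for $n\le K^6$ and prove a matching lower bound.

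Sorting is known not to increase estimation error (Chernozhukov et al., 2009), and averaging cube-root estimators over subsamples can improve their rate (Banerjee et al., 2019). A related averaging occurs across classes in the IO algorithm. Our analysis of the DP algorithm uses last passage percolation. The closest result there is that of Dey et al. (2018), who found, up to logarithms, the cost of confining a longest increasing path to a strip. We need bounds without logarithms for a quadratic confinement, and obtain them with the stationary method of Cator and Groeneboom (2006) and Balázs et al. (2006).

Section 2 gives the setting and basic tools. Section 3 treats the order condition. Sections 4 and 5 determine the excess risks of the DP and IO algorithms, and Section 6 concludes. Appendix A proves the percolation estimates.

## 2 Preparation

### 2.1 Formulation of Task and Algorithms

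We regard the 1DT $\hat a$ as fixed, for example because it was learned from separate data. Let $(U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,Y)\in[0,K]\times[K]$, where $U=\hat a(X)$, $[K]=\{1,\dots,K\}$, and $K\ge3$. The threshold labeling
$$h(u;t)=1+\sum_{k=1}^{K-1}\mathbb 1(u\ge t_k)$$
depends only on the sorted thresholds $t_{(1)}\le\dots\le t_{(K-1)}$. We identify thresholds $-\infty,+\infty$ with $0,K$, and put $t_0=0$ and $t_K=K$.

Let $N_k(s,t]$ count the observations with $Y_i=k$ and $s<U_i\le t$, and let $W_k(t)=N_k(0,t]-N_{k+1}(0,t]$. For an ordered vector $t$, define
$$L(t)=\sum_{k=1}^K N_k(t_{k-1},t_k]=N_K(0,K]+\sum_{k=1}^{K-1}W_k(t_k). \tag{1}$$
Both algorithms choose among the candidates $0$, $K$, and the midpoints of consecutive $U_i$. For these, $L(t)$ is the number of correctly labeled observations. Under the zero-one loss:

- The DP algorithm returns an ordered maximizer $\hat t$ of $L$.
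- The IO algorithm returns $\check t$, where $\check t_k$ is the leftmost candidate that maximizes $W_k$.

### 2.2 Formulation of Data Distribution

Let $q_k(u)$ be the joint density of $(U,Y)$ at $(u,k)$, and fix $A\ge1$.

**Assumption 1.** The logarithm of the density of $U$ is $(A/K)$-Lipschitz on $[0,K]$, and
$$\log\frac{q_{k+1}(u)}{q_k(u)}=\beta_k(u)\frac{u-k}{K^2},$$
where $A^{-1}\le\beta_k(u)\le A$ and $|\beta_k(u)-\beta_l(v)|\le A(|k-l|+|u-v|)/K$.

An example is a uniform $U$ with the adjacent-category logit model
$$\Pr(Y=k\mid U=u)\propto\exp\{-\beta(k-\tfrac12-u)^2/(2K^2)\}.$$

Throughout, $c,C>0$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $A$. **We always suppose Assumption 1 and $n\ge C_0K^3\log K$**, where $C_0=C_0(A)$ is sufficiently large.

The assumption implies that $q_k(u)\asymp K^{-2}$ and that $\log q_k$ is $(3A/K)$-Lipschitz. The best classifier based on $U$ has thresholds $t_k^*=k$. The excess misclassification probability over this classifier is
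$$\mathcal E(t)=\sum_k\int_k^{t_{(k)}}(q_{k+1}-q_k)\asymp\frac{D(t)}{K^3},\qquad D(t):=\frac1K\sum_k(t_{(k)}-k)^2. \tag{2}$$
We use the two scales
$$\sigma=\sqrt n/K,\qquad w=K^2n^{-1/3}.$$
They satisfy $\sigma^2w^3=K^4$ and $\sigma^2\ge K$, and a large $C_0$ makes $w/K$ as small as desired.

### 2.3 Poisson Sample

If the sample size is Poisson with mean $n$, the $N_k$ are independent Poisson processes with intensities $\lambda_k=nq_k\asymp\sigma^2$.

**Lemma 1.** *For the Poisson sample, the following hold. In (b) and (c), the constants may also depend on a fixed $\epsilon\in(0,1]$.*

*(a) For $v>0$, $\Pr(\max_{|t-k|\ge v}W_k(t)\ge W_k(k))\le2e^{-c(v/w)^3}$.*

*(b) Let $v\ge\epsilon w$, $|k-u|\le v$, and $J=[u-2v,u+2v]\subset[0,K]$. Tilt at most four processes $N_l$ by multiplying their intensities on $J$ by $\exp(\alpha_lBv/K^2)$, where $\alpha_l\in\{0,1,2,3\}$ and $B$ is a large constant. With tilted probability at least $0.9$,*
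$$W_k(u-2v)>\max_{t\ge u-v}W_k(t)\quad\text{if }\alpha_{k+1}>\alpha_k,$$
$$W_k(u+2v)>\max_{t\le u+v}W_k(t)\quad\text{if }\alpha_{k+1}<\alpha_k.$$
*An event of tilted probability $p$ has original probability at least $p^2e^{-C(v/w)^3}$.*

*(c) Let $v=\epsilon w\le1/10$. The event $E_k$ that $W_k(k-2v)>W_k(t)$ for all $t\notin(k-3v,k-v)$ has probability at least $c$.*

*Proof of Lemma 1.* Let $W$ jump up and down by one with intensities $\lambda^+$ and $\lambda^-$. If $\gamma>0$ and $\lambda^-\ge e^\gamma\lambda^+$ on $[z',K]$, then $e^{\gamma W}$ is a supermartingale there. Hence, for $z\le z'$,
$$\Pr\Big(\max_{t\ge z'}W(t)\ge W(z)+x\Big)\le\exp\Big\{-\gamma x+(1-e^{-\gamma})\int_z^{z'}(e^\gamma\lambda^+-\lambda^-)\Big\}. \tag{3}$$
A mirror inequality holds to the left.

For (a), take $x=0$, $z=k$, $z'=k+v$, and $\gamma=c_1v/K^2$ with $c_1$ small. The integral is at most $\sigma^2(C\gamma v-cv^2/K^2)$. The exponent is therefore at most $-c\sigma^2v^3/K^4=-c(v/w)^3$.

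For (b), let $\alpha_{k+1}>\alpha_k$; the other case is symmetric. The log-ratio of the intensities is at least $(B-3A)v/K^2$ on $J$, and at least $\gamma=v/(AK^2)$ to its right. With $z=u-2v$ and $z'=u-v$, the exponent in (3) is at most $-c(B-4A)\epsilon^3$. The likelihood ratio of the tilted intensities $\lambda_l'$ has second moment
$$\exp\sum_l\int(\lambda_l'-\lambda_l)^2/\lambda_l\le e^{C(v/w)^3}.$$
The Cauchy–Schwarz inequality gives the last claim.

For (c), part (b) with $u=k$ handles $t\ge k-v$ with probability at least $c$. The requirement for $t\le k-3v$ involves independent increments. By the mirror of (3) with $\gamma=v/(AK^2)$, it has probability at least $1-e^{-c\epsilon^3}$. ∎

### 2.4 Reduction to Poisson Sample

**Lemma 2.** *Let $\mathcal R\subset[0,K]\times[K]$ have probability $q\le1-c$. Suppose that an event determined by the observations in $\mathcal R$ has Poisson probability $p$. Its probability for the sample of size $n$ is at most $Cp$. If $p\ge\epsilon$ and $n\ge n_\epsilon$, it is at least $c_\epsilon>0$.*

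*Proof of Lemma 2.* When $\mathcal R$ contains $j$ observations, the likelihood ratio of the two restricted samples is
$$\Pr(\mathrm{Poi}(n-nq)=n-j)/\Pr(\mathrm{Poi}(n)=n).$$
By Stirling's formula, this is at most $C$, and for large $n$ it is at least $c_y$ when $|j-nq|\le y\sqrt n$. The latter condition fails with Poisson probability at most $y^{-2}$. ∎

For either sample, outside an event of probability $CKe^{-cn/K^3}$, all maximizers of $L$ and of the $W_k$ satisfy $|t_k-k|\le K/10$. For $W_k$, this follows from Lemma 1(a) and Lemma 2 applied to two classes.

For $L$, an ordered vector violating the bound has $D\ge cK^2$, and hence $\mathcal E\ge c/K$. Widen its intervals $(t_{k-1},t_k]$ to a grid of small constant mesh. This produces at most $C^K$ subsets of $[0,K]\times[K]$. Each has probability at least $c/K$ below the accuracy of $t^*$, which is $O(1/K)$. Chernoff's bound gives the failure probability $C^Ke^{-cn/K}$, which is small enough.

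The exceptional event contributes at most $CK^3e^{-cn/K^3}\le C\min\{w^2,w\}$ to $\mathbb ED$. The problems restricted to $|t_k-k|\le K/10$ do not use observations with $Y\le K/2$ and $U>0.6K$, so Lemma 2 applies to them.

Finally, let $\tau_k$ be the smallest maximizer of $W_k$ in $[0,K]$. The coordinates of $\tau$ and $\check t$ have the same relative order. They differ by at most the largest gap in the data, whose second moment is $O((K\log n/n)^2)$. This is negligible compared with $\min\{w^2,w\}$.

It thus suffices to treat $\tau$, and every measurable choice of a maximizer $\hat t$, for the Poisson sample. We prove upper bounds on $\mathbb ED$ and lower bounds on $D$ that hold with probability at least $c$. For the latter, we repeatedly use that a $[0,1]$-valued variable with mean at least $c$ is at least $c/2$ with probability at least $c/2$.

## 3 Order Condition

For large $K$, the order condition changes from unlikely to likely at $n\asymp K^6\log K$:

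**Theorem 1.** *The output of the IO algorithm satisfies*
$$1-CKe^{-cn/K^6}\le\Pr(\check t_1\le\dots\le\check t_{K-1})\le C\exp\big(-cKe^{-Cn/K^6}\big).$$

*Proof of Theorem 1.* Note that $w^{-3}=n/K^6$. The lower bound follows from Lemma 1(a) with $v=1/2$, Lemma 2, and a union bound.

For the upper bound, we may suppose that $K$ is large. Take three classes $k,k+1,k+2$ in $[K/4,3K/4]$. Apply Lemma 1(b) with $u=k$, $v=\max\{1,w\}$, and tilts $(1,0,1)$. This gives $\Pr(\tau_k>\tau_{k+1})\ge ce^{-C/w^3}$. There are $cK$ disjoint triples, and they are independent for the Poisson sample. Lemma 2, applied to their union, completes the proof. ∎

## 4 Dynamic-Programming-based (DP) Algorithm

### 4.1 Relation to Last Passage Percolation

In this subsection, $w\ge w_0$ for a large constant $w_0$. Put
$$M=\sigma^2w/K=\sigma K/\sqrt w=K^3/w^2,$$
so that $M\ge K$ and $M\ge\sigma\sqrt w$. We will add artificial observations that make each class homogeneous. The expected number of these that a labeling classifies correctly will measure its excess risk.

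Define
$$s_k=\Big(\int_{k-1}^k\lambda_k\Big)^{1/2}\asymp\sigma,\quad r_k=\frac{s_k}{1+s_k},\quad b(u)=\max_k\frac{\lambda_k(u)}{r_k}\asymp\sigma^2,\quad S(u)=\int_0^ub.$$
Add independent Poisson points of intensity $r_kb-\lambda_k$ to class $k$, and change the coordinate from $u$ to $S(u)$. We obtain independent Poisson processes $\Pi_k$ of constant rates $r_k$, which we extend independently to $\mathbb R$. For a fixed ordered $t$, the expected number of correctly labeled added points is
$$F(t)=\sum_k\int_{t_{k-1}}^{t_k}(r_kb-\lambda_k).$$

Assumption 1 gives $|\log(r_{k+1}/r_k)|\le C/(\sigma K)$. For $u\in[k-1,k]$ and $j=|l-k|$, it follows that
$$\log\frac{\lambda_l(u)/r_l}{\lambda_k(u)/r_k}\le\frac{Cj}{\sigma K}-\frac{cj(j-1)}{K^2}\le C\Big(\frac1{\sigma K}+\frac1{\sigma^2}\Big). \tag{4}$$
Let $d_k=r_k/(1-r_k)^2=s_k^2/r_k$ and $T_k=d_1+\dots+d_k$. Then (4) yields
$$0\le S(k)-T_k\le C(K+\sigma)\le C\sigma^2,\qquad F(t^*)\le C(K+\sigma). \tag{5}$$
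Moreover,
$$F(t)-F(t^*)=n\mathcal E(t)+\sum_k(r_k-r_{k+1})\{S(t_k)-S(k)\}.$$
The first term has order $\sigma^2D/K=MD/w$, and the second is $O(\sigma\sqrt D)$. Young's inequality and $K+\sigma\le2M$ give
$$cMD(t)/w-CM\le F(t)\le CMD(t)/w+CM. \tag{6}$$

A *path* on the block of classes $j+1,\dots,j+m$ is a vector $x=(x_j\le\dots\le x_{j+m})$. Its *weight* is $\Pi(x)=\sum_k\Pi_k(x_{k-1},x_k]$.

Let $\nu>\max_kr_k$, and let $G_j$ be an independent two-sided Poisson counting process of rate $\nu$ with $G_j(0)=0$. The *stationary process* with boundary $G_j$ is
$$G_k(z)=\max_{z'\le z}\{G_{k-1}(z')+\Pi_k(z',z]\},\qquad Q_k=G_k-G_{k-1}.$$
Each $Q_k$ is a stationary M/M/1 queue. We use Burke's theorem in the following form (O'Connell and Yor, 2002; see also Gerin, 2023):

> Each $G_k$ has the increments of a Poisson process of rate $\nu$. For fixed $z$, the $Q_k(z)$ are independent, and $\Pr(Q_k(z)\ge i)=(r_k/\nu)^i$ for $i=0,1,\dots$.

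For $\nu=1$, the *deficit* of a path is
$$\Delta(x)=G_{j+m}(x_{j+m})-G_j(x_j)-\Pi(x).$$
It is a sum of nonnegative terms, one for each class. For the rate-one process on all $K$ classes,
$$\mathbb EG_K(S(K))=\Lambda:=S(K)+\sum_ks_k.$$

We also need an elementary estimate. Let $\tilde\Pi$ be a compensated Poisson process of rate at most $2$. Let $z$, $\xi>0$, and $f$ be deterministic, with $|f(x)|\le1+(x-z)^2/\xi^2$. If $\Pr(|Z|\ge y\xi)\le Ce^{-cy}$ for all $y\ge0$, then, however $Z$ depends on $\tilde\Pi$,
$$\mathbb E\Big|\int_z^{z+Z}f\,d\tilde\Pi\Big|\le C\sum_{i\ge1}i^{5/2}\sqrt\xi\,e^{-ci}\le C\sqrt\xi. \tag{7}$$
To see this, apply the Cauchy–Schwarz and Doob inequalities on each event $i-1\le|Z|/\xi<i$.

The next two lemmas are proved in Appendix A. The first supplies a heavy path near $(T_k)$. The second shows that staying too near $(T_k)$ has a cost.

**Lemma 3.** *There is a path $x$ on all classes with $x_0=0$ and $x_K=S(K)$, determined by the $\Pi_k$ and independent randomness, such that $\mathbb E\Pi(x)\ge\Lambda-CM$ and*
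$$\Pr(|x_k-T_k|\ge y\sigma^2\sqrt w)\le Ce^{-cy}\quad\text{for all }k\text{ and }y\ge0.$$

**Lemma 4.** *There are constants $m_0,\eta,c_2>0$ with the following property. Take a block $j+1,\dots,j+m$ with $m\ge m_0$, and let $\xi=\sigma^2m^{2/3}$. With probability at least $c_2$, every path on the block with $|x_j-T_j|\le\eta\xi$ and $|x_{j+m}-T_{j+m}|\le\eta\xi$ has deficit at least $\sqrt\xi$.*

### 4.2 Excess Risk

These estimates determine the risk of the optimal threshold labeling:

**Theorem 2.** *The output of the DP algorithm satisfies*
$$\mathbb E\,\mathcal E(\hat t)\asymp\min\{Kn^{-2/3},\,K^{-1}n^{-1/3}\}.$$
*The same holds for every rule that breaks ties between empirical risk minimizers.*

*Proof of Theorem 2.* By (2), the claim is $\mathbb ED(\hat t)\asymp\min\{w^2,w\}$.

*Upper bound for $w\le w_0$.* Write $W_k(t)-W_k(k)=\tilde W_k(t)-\phi_k(t)$, where
$$\phi_k(t)=\int_k^t(\lambda_{k+1}-\lambda_k)\asymp\sigma\sqrt w\,(t-k)^2/w^2.$$
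The process $\tilde W_k$ is centered, has independent increments, and has variance $O(\sigma^2|t-k|)$. Since $L(\hat t)\ge L(t^*)$, (1) gives
$$\sum_k\phi_k(\hat t_k)\le\sum_k\sup_t\{2\tilde W_k(t)-\phi_k(t)\}.$$
By Doob's inequality, the range $|t-k|\le w$ contributes $O(\sigma\sqrt w)$ to each expected supremum. On $2^{i-1}w<|t-k|\le2^iw$, we use $2\tilde W_k-\phi_k\le\tilde W_k^2/\phi_k$ and obtain $O(2^{-i}\sigma\sqrt w)$. Summing gives $\mathbb ED(\hat t)\le Cw^2$.

*Lower bound for $w\le w_0$.* Use Lemma 1(c) with $v=w/(10w_0)$. On $E_k$, either $\hat t_k<k-v$ or $\hat t_{k-1}>k-2v$. Otherwise, moving $\hat t_k$ to $k-2v$ would preserve the order and increase $L$. Hence $D(\hat t)\ge v^2\#\{k:E_k\}/(2K)$, which is at least $cw^2$ with probability at least $c$.

*Upper bound for $w\ge w_0$.* Take $x$ from Lemma 3 and put $t_k=S^{-1}(x_k)$. By (5) and (6), $\mathbb ED(t)\le Cw$ and $\mathbb EF(t)\le CM$.

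Given the $\Pi_k$ and $x$, a point of class $k$ at $S(u)$ is an added point with probability $\pi_k(u)=1-\lambda_k(u)/(r_kb(u))$. By (4), Assumption 1, and $\sigma^{-2}\le w/K^2$,
$$\pi_k(u)\le C\{(u-k)^2+w\}/K^2.$$
The sum of these probabilities over the points on $x$ equals $F(t)$ plus one compensated Poisson integral for each class. By (7) with $z=T_k$ and $\xi=\sigma^2\sqrt w$, these integrals have total expectation $O(w\sqrt\xi/K)=O(M)$. Therefore
$$\mathbb EL(\hat t)\ge\mathbb EL(t)\ge\Lambda-CM.$$

Now put $\hat x_k=S(\hat t_k)$. Since $\hat t$ is independent of the added points, $\mathbb E\Pi(\hat x)=\mathbb EL(\hat t)+\mathbb EF(\hat t)$. Consequently,
$$\mathbb E\Delta(\hat x)+\mathbb EF(\hat t)=\Lambda-\mathbb EL(\hat t)\le CM. \tag{8}$$
Both terms on the left are nonnegative, so (6) gives $\mathbb ED(\hat t)\le Cw$.

*Lower bound for $w\ge w_0$.* Let $m=\lfloor(\epsilon^2w)^{3/4}\rfloor$, $\xi=\sigma^2m^{2/3}$, and $\theta_k=\Pr(|\hat x_k-T_k|>\eta\xi)$. Apply Lemma 4 to all $K-m+1\ge K/2$ blocks of length $m$. Each class belongs to at most $m$ of them, so (8) gives
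$$\frac{c_2K}2-2\sum_k\theta_k\le\frac{m\,\mathbb E\Delta(\hat x)}{\sqrt\xi}\le\frac{Cm^{2/3}M}{\sigma}\le C\epsilon K.$$
Choose $\epsilon$ small and then $w_0$ large. We obtain $\sum_k\theta_k\ge cK$. By (5), $|\hat x_k-T_k|>\eta\xi$ implies $|\hat t_k-k|\ge c\sqrt w$. Thus $D(\hat t)\ge cw$ with probability at least $c$. ∎

## 5 Independent Optimization (IO) Algorithm

The label that $\tau$ assigns to $u$ is $1+I(u)$, where $I(u)=\#\{k:\tau_k\le u\}$. For the Poisson sample, the sequence $(\tau_k)$ is 1-dependent. When $w\ge1$, Lemma 1(a) therefore gives
$$\operatorname{Var}I(u)\le Cw,\qquad|\mathbb EI(u)-u|\le Cw. \tag{9}$$
Away from the ends of the range the bias is much smaller, because errors from the two sides of $u$ nearly cancel:

**Lemma 5.** *Let $w\ge1$, $1\le R\le(K/w)^{1/7}$, and $v=Rw$. For the Poisson sample and an integer $u\in[4v,K-4v]$,*
$$|\mathbb EI(u)-u|\le C\big(1+R^{7/2}w^2/K+we^{-cR^3}\big).$$

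*Proof of Lemma 5.* Fix $k$ with $0<|k-u|\le v$. Put $\mu=2\lambda_u(u)\asymp\sigma^2$, and use the time $z=\int_u^t(\lambda_k+\lambda_{k+1})$. For $|z|\le3\mu v$, Assumption 1 gives $t-u=z/\mu+O(v^2/K)$, and $v/K$ is small. In this time, $W_k$ makes $\pm1$ steps at rate one, with mean step
$$-\tanh\Big(\frac12\log\frac{\lambda_{k+1}}{\lambda_k}\Big)=-\frac{\beta_u(u)}{2K^2}\Big(\frac z\mu+u-k\Big)+O\Big(\frac{v^2}{K^3}\Big). \tag{10}$$

Let $W_k^-$ and $W_k^+$ be the maxima of $W_k-W_k(u)$ over $z\in[-3\mu v,0]$ and $z\in[0,3\mu v]$. By Lemma 1(a), all global maximizers lie in $|z|\le2.5\mu v$, except with probability $2e^{-cR^3}$. When they do, $\tau_k\le u$ is equivalent to $W_k^-\ge W_k^+$.

Let $k'=2u-k$. By (10), the jump intensities of the walk for $k'$ differ by $O(v^2/K^3)$ from those of the walk for $k$ reflected by $z\mapsto-z$. The total variation distance between Poisson processes is at most the $L^2$ distance between the square roots of their intensities. Here it is $O(\sqrt{\mu v}\,v^2/K^3)=O(R^{5/2}w/K)$. Hence
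$$\Pr(\tau_k\le u)+\Pr(\tau_{k'}\le u)=1+\Pr(W_k^+=W_k^-)+O(R^{5/2}w/K+e^{-cR^3}). \tag{11}$$

To bound the tie probability, condition on the left half of the walk. Outside the exceptional event, a tie requires the right half to reach $W_k^-$ by time $2.5\mu v$ and then not to exceed it for time $\mu v/2$. By the ballot theorem and monotone coupling, a rate-one walk with mean steps at least $-\delta$ stays at or below its starting point for time $T$ with probability $O(\delta+T^{-1/2})$. The strong Markov property thus bounds the tie probability by
$$C\{v/K^2+(\mu v)^{-1/2}+e^{-cR^3}\}\le C(Rw/K^2+e^{-cR^3}).$$

Sum (11) over the at most $v$ pairs $\{k,k'\}$. The index $k=u$ contributes at most $1$ to the bias, and the indices with $|k-u|>v$ contribute $O(we^{-cR^3})$ by Lemma 1(a). ∎

The IO algorithm therefore matches Theorem 2 except for one term, which comes from the ends of the range:

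**Theorem 3.** *The output of the IO algorithm satisfies*
$$\mathbb E\,\mathcal E(\check t)\asymp\min\{Kn^{-2/3},\,K^{-1}n^{-1/3}\}+K^2/n.$$

*Proof of Theorem 3.* By (2), the claim is $\mathbb ED(\tau)\asymp\min\{w^2,w\}+w^3/K$.

*The case $w\le w_0$.* Sorting does not increase the Euclidean distance to $(1,\dots,K-1)$, so Lemma 1(a) gives $\mathbb ED(\tau)\le Cw^2$. On the event $E_k$ of Lemma 1(c), with $v=w/(10w_0)$, the threshold $\tau_k$ is at distance at least $v$ from every integer. Hence $D(\tau)\ge v^2\#\{k:E_k\}/K$, which gives the lower bound. From now on, $w\ge w_0$.

*Upper bound.* Assumption 1 gives $\max_kq_k(u)-q_l(u)\le CK^{-4}\{1+(l-u)^2\}$. By (2) and the monotonicity of $I$,
$$D(\tau)\le C+\frac CK\sum_{u=0}^K(I(u)-u)^2.$$
Apply Lemma 5 with $R=\min\{(K/w)^{1/7},\,u/(4w),\,(K-u)/(4w)\}$ when this is at least $1$, and use (9) otherwise. This gives
$$\sum_u(\mathbb EI(u)-u)^2\le C\big(K+w^3+Kw^2e^{-c(K/w)^{3/7}}\big)\le C(K+w^3).$$
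Adding the variances from (9) yields $\mathbb ED(\tau)\le C(w+w^3/K)$.

*Lower bound of order $w$.* Fix an integer $u\in[K/4,3K/4]$. Write $I(u)=\sum_{l\text{ even}}I_l$, where $I_l=\mathbb 1(\tau_{l-1}\le u)+\mathbb 1(\tau_l\le u)$ and a term with index $K$ is omitted. Given the odd classes, the $I_l$ are independent.

Let $I_l'$ be obtained by replacing class $l$ with an independent copy. For $|l-u|\le w-1$, apply Lemma 1(b) with $v=w$. Give the tilts $0,1,3,2$ to class $l-1$, class $l$, its copy, and class $l+1$, respectively. With tilted probability at least $0.6$, we have $I_l=2$ and $I_l'=1$. Thus $\Pr(I_l\ne I_l')\ge c$, and with probability at least $c$,
$$\Sigma:=\sum_l\Pr(I_l\ne I_l'\mid\text{odd classes})\ge cw.$$

The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds every atom of the conditional law of $I(u)$ by $C\Sigma^{-1/2}$. Hence $\Pr(|I(u)-u|>d)\ge c$ for an integer $d\asymp\sqrt w$. On this event, $\tau_{(u+d)}\le u$ or $\tau_{(u-d)}>u$. Summing over $u$, the expected number of sorted thresholds displaced by at least $d$ is at least $cK$. Therefore $D(\tau)\ge cw$ with probability at least $c$.

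*Lower bound of order $w^3/K$.* Fix a small $\epsilon>0$ and let $k\le w$. In this paragraph, $c$ does not depend on $\epsilon$. Let $E$ be the event that $W_k<0$ on $[\epsilon w,2w]$ and $W_k(2w)\le-\sigma\sqrt w$. Let $\Pr'$ be the law obtained by replacing $\lambda_{k+1}$ with $\lambda_k$ on $[0,2w]$. Under $\Pr'$, the process $W_k$ on this interval is a time-changed symmetric walk with order $\sigma^2w=n^{2/3}$ steps. Donsker's theorem and the reflection principle give $\Pr'(E)\ge c\sqrt\epsilon$ for $n\ge n_\epsilon$. The likelihood ratio has third moment at most $\exp(C\sigma^2w^3/K^4)=O(1)$. Hölder's inequality then gives $\Pr(E)\ge c\epsilon^{3/4}$.

Apply (3) with $z=z'=2w$, $\gamma=w/(AK^2)$, and $x=\sigma\sqrt w$. Given $E$, the walk stays negative after $2w$ with probability at least $1-e^{-1/A}$. Since $W_k(0)=0$,
$$\Pr(\tau_k\le\epsilon w)\ge c\epsilon^{3/4}.$$

For a small enough constant $\epsilon$, the number of $k\le w$ with $\tau_k\le\epsilon w$ thus has mean at least $4\epsilon w$. It is at most $w$, so it is at least $3\epsilon w$ with probability at least $\epsilon$. In that case, $k-\tau_{(k)}\ge\epsilon w$ for all $k\in[2\epsilon w,3\epsilon w]$, and $D(\tau)\ge cw^3/K$. ∎

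## 6 Conclusion

We determined the test error that independent optimization of thresholds loses under the zero-one loss. Under Assumption 1 and for $n\ge C_0K^3\log K$, Theorems 2 and 3 give
$$\frac{\mathbb E\,\mathcal E(\check t)}{\mathbb E\,\mathcal E(\hat t)}\asymp1+\Big(\frac{K^{9/2}}n\Big)^{2/3},$$
whereas the order condition needs $n\gtrsim K^6\log K$ (Theorem 1). Disordered outputs therefore do not by themselves indicate a worse rate. The results concern a fixed 1DT and label noise proportional to $K$. They do not determine the leading constants, or cover a 1DT fitted on the same observations as the thresholds.

## A Estimates for Last Passage Percolation

Call $\nu$ *admissible* if $|\nu-1|\le\frac12\min_k(1-r_k)$, a bound of order $1/\sigma$. Put
$$s_k(\nu)=\frac{r_k}{\nu-r_k}=\mathbb EQ_k(0),\qquad d_k(\nu)=-s_k'(\nu).$$
Then $s_k(1)=s_k$, $d_k(1)=d_k$, and $-d_k'(\nu)\asymp\sigma^3$ for admissible $\nu$.

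For a block of $m$ classes, write $\xi=\sigma^2m^{2/3}$, so that $m\sigma^3=\xi^{3/2}$. Sums over $k$ run over the block. The *centered weight* of a path is
$$\Gamma(x)=\Pi(x)-(x_{j+m}-x_j)-\sum_ks_k.$$
The *geodesic* with a given right endpoint is obtained by successively taking the smallest maximizer in the recursion for $G_k$. Its weight is $G_{j+m}(x_{j+m})-G_j(x_j)$.

The next lemma adapts the argument of Emrah et al. (2023), which rests on an identity of Rains (2000), to our Poisson processes.

**Lemma 6.** *For admissible $\nu$, the geodesic with a fixed right endpoint satisfies $\Pr(|Z|\ge y\xi)\le Ce^{-cy}$ for all $y\ge0$, where $Z=x_{j+m}-x_j-\sum_kd_k(\nu)$.*

*Proof of Lemma 6.* Relabel and translate so that $j=0$ and the right endpoint is $T\ge0$. Let $H$ be the maximum of $G_0(x_0)+\Pi(x)$ over paths with $x_0\ge0$ and $x_m=T$. Let $V$ be the maximum over $i\in[m]$ of $Q_1(0)+\dots+Q_i(0)$ plus the largest weight of a path from $0$ to $T$ on classes $i,\dots,m$. Then $G_m(T)=\max\{H,V\}$. If the geodesic has $x_0\ge0$, then $H\ge V$. If it has $x_0\le0$, then $V\ge H$.

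The $Q_k(0)$ are independent of all increments after time $0$. Define $H_\alpha$ by giving $G_0$ the rate $\nu e^\alpha$, and $V_\alpha$ by giving the $Q_k(0)$ their laws for that rate. Couple these so that $H_\alpha$ increases and $V_\alpha$ decreases with $\alpha$. For $G^{\alpha,\alpha'}=\max\{H_\alpha,V_{\alpha'}\}$, we have
$$\mathbb Ee^{(\alpha'-\alpha)G^{\alpha,\alpha'}}=e^{\psi(\alpha')-\psi(\alpha)},\qquad\psi(\alpha)=\nu e^\alpha T+\sum_k\log\Big(1-\frac{r_k}{\nu e^\alpha}\Big). \tag{12}$$
Indeed, $e^{(\alpha'-\alpha)G_0(T)}$ equals $\exp\{\nu T(e^{\alpha'}-e^\alpha)\}$ times the likelihood ratio that changes the rate of $G_0$ to $\nu e^{\alpha'}$. After this change, $G^{\alpha',\alpha'}-G_0(T)$ is a sum of independent geometric variables by Burke's theorem. Their generating functions give (12).

Let $\delta=c_1\xi^{-1/2}$ with $c_1$ small. On $\{H\ge V\}$, we have $G^{\delta,2\delta}=G^{\delta,0}$. The Cauchy–Schwarz inequality and (12) give
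$$\Pr(H\ge V)\le\mathbb Ee^{\frac\delta2(G^{\delta,2\delta}-G^{\delta,0})}\le e^{\frac12\{\psi(2\delta)-2\psi(\delta)+\psi(0)\}}.$$
On $\{V\ge H\}$, we have $G^{-2\delta,-\delta}=G^{0,-\delta}$, and likewise
$$\Pr(V\ge H)\le e^{-\frac12\{\psi(0)-2\psi(-\delta)+\psi(-2\delta)\}}.$$
For $|\alpha|\le2\delta$,
$$\psi''(\alpha)=\nu e^\alpha\Big\{T-\sum_kd_k(\nu e^\alpha)\Big\}=\nu e^\alpha\Big\{T-\sum_kd_k(\nu)+O(\xi)\Big\}.$$
Take $T=\sum_kd_k(\nu)-y\xi$ in the first bound; if this is negative, $Z\le-y\xi$ is impossible. Take $T=\sum_kd_k(\nu)+y\xi$ in the second. Both bounds are then at most $Ce^{-cy}$. ∎

*Proof of Lemma 3.* Let $m=\lceil w^{3/4}\rceil$, so that $\xi\asymp\sigma^2\sqrt w$. Divide the classes into blocks with between $m$ and $2m$ members. We construct $x$ backward from $x_K=T_K$ and write $\zeta_k=x_k-T_k$.

*Steering the path.* On the block $j+1,\dots,j'$, follow the geodesic ending at $x_{j'}$ for a fresh boundary process. Its rate is $\nu=1-B\xi^{-1/2}$ if $\zeta_{j'}\ge0$, and $\nu=1+B\xi^{-1/2}$ otherwise. For fixed $B$, these rates are admissible when $w_0$ is large. The processes $\Pi_k$ of the block are independent of $x_{j'}$, so Lemma 6 applies conditionally.

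We have $\zeta_j=\zeta_{j'}-\sum_k\{d_k(\nu)-d_k\}-Z$. The sum has the sign of $\zeta_{j'}$ and magnitude of order $B\xi$. Thus
$$|\zeta_j|\le\max\{|\zeta_{j'}|-cB\xi,\ CB\xi\}+|Z|.$$
For a small $c_3$ and a large fixed $B$, Lemma 6 gives
$$\mathbb Ee^{c_3|\zeta_j|/\xi}\le\tfrac12\mathbb Ee^{c_3|\zeta_{j'}|/\xi}+C.$$
This proves the tail bound at block endpoints. For $j<k<j'$, apply Lemma 6 also to the classes $k+1,\dots,j'$, with boundary $G_k$.

*Weight of the path.* On a block, $\Pi(x)=\sum_kQ_k(x_{j'})+G_j(x_{j'})-G_j(x_j)$. Condition on $x_{j'}$, and apply (7) at $z=x_{j'}-\sum_kd_k(\nu)$. The expected centered weight is
$$\sum_k\{s_k(\nu)-s_k+(\nu-1)d_k(\nu)\}+(\nu-1)\mathbb EZ+O(\sqrt\xi).$$
Each summand is $O(\sigma^3/\xi)$ by Taylor's theorem, so the expression is $O(\sqrt\xi)$. Over all blocks, $\mathbb E\Gamma(x)\ge-CK\sqrt\xi/m\ge-CM$.

*Endpoints.* Moving $x_K$ to $S(K)$ decreases $\Gamma$ by at most $S(K)-T_K\le CM$.

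If $x_0>0$, move it to $0$. This changes $\Gamma$ by $\Pi_1(0,x_0]-x_0$. By (7), the expected loss is $O(\xi/\sigma+\sqrt\xi)$.

If $x_0<0$, replace every $x_k$ with $\max\{x_k,0\}$. For a rate-one stationary process on all classes, the discarded weight is at most
$$G_0(0)-G_0(x_0)+\sum_{k=1}^KQ_k(0)\,\mathbb 1(x_{k-1}<0),$$
while the centering increases $\Gamma$ by $|x_0|$. Since $T_k\asymp k\sigma^2$, the tail bound gives $\sum_k\Pr(x_{k-1}<0)^{1/2}\le C\xi/\sigma^2$. By (7) and the Cauchy–Schwarz inequality, the expected loss is again $O(\xi/\sigma+\sqrt\xi)$.

These losses are $O(\sigma\sqrt w)=O(M)$, and the changes preserve the tail bound. The final path satisfies $\Pi(x)=\Lambda+\Gamma(x)$, which proves the lemma. ∎

*Proof of Lemma 4.* We change the measure on the boundary, as in lower bounds for percolation fluctuations (see Seppäläinen, 2018). Translate so that $j=0$, and put $T=\sum_kd_k$. Call the paths in the statement *confined*. Let $\Gamma^*$ be the supremum of their centered weights, which does not depend on the boundary.

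For a stationary process, put $\Xi=G_m(T)-T-\sum_ks_k$ and
$$\Omega=\sup_{|z|\le\eta\xi}|G_0(z)-z|+\sup_{|z|\le\eta\xi}|G_m(T+z)-G_m(T)-z|.$$
Every confined path satisfies
$$\big|\{G_m(x_m)-G_0(x_0)-\Pi(x)\}-\{\Xi-\Gamma(x)\}\big|\le\Omega. \tag{13}$$
The first expression in braces is nonnegative, so $\Xi\ge\Gamma^*-\Omega$. If $|\nu-1|\le B\xi^{-1/2}$ and $\eta\le1$, Doob's inequality gives $\mathbb E\Omega\le C_B\sqrt{\eta\xi}$.

Take $\nu=1+B\xi^{-1/2}$ with $B$ a large constant, and take $m_0$ large enough for admissibility. By Lemma 6, the geodesic ending at $T$ starts in $[\xi,B'\xi]$ with probability at least $0.9$, where $B'=CB$. Define
$$\Xi'=\max\{G_0(x_0)+\Pi(x):x_0\in[\xi,B'\xi],\ x_m=T\}-T-\sum_ks_k\le\Xi.$$
For all sufficiently small $\eta$, we obtain $\Pr(\Xi'\ge\Gamma^*-\sqrt\xi)\ge0.8$.

Add an independent Poisson process of rate $4\xi^{-1/2}$ to the boundary. With probability at least $0.9$, it has at least $3\sqrt\xi$ points in $(0,\xi]$. At boundary rate $1+(B+4)\xi^{-1/2}$, the event
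$$E=\{\Xi'\ge\Gamma^*+2\sqrt\xi\}$$
therefore has probability at least $0.7$.

This event involves the boundary only on $[0,B'\xi]$. There the likelihood ratio with respect to rate one has second moment $\exp\{(B+4)^2B'\}$. By the Cauchy–Schwarz inequality, $\Pr(E)\ge2c_2$ at rate one, with $c_2>0$ independent of $\eta$.

Finally, decrease $\eta$ until $\Pr(\Omega>\sqrt\xi)\le c_2$ at rate one. On $E\cap\{\Omega\le\sqrt\xi\}$, inequality (13) gives $\Delta(x)\ge\Xi-\Gamma^*-\Omega\ge\sqrt\xi$ for every confined path. ∎
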